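\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Tail comparison for independent sums\\ under convex majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the tail comparison inequalities of Kemperman, Pinelis and Fresen in the case of independent sums. Let $S$ be the sum of $n$ independent copies of a log-concave random variable $Y$, and let $X_1,\dots,X_n$ be independent with $\E\varphi(X_j)\le\E\varphi(Y)$ for all non-decreasing convex $\varphi\ge0$. If $t\ge\E S+\sqrt{\Var S}$ and $\PP\{S>t\}\ne0$, then
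\[
\PP\Big\{\sum X_j\ge t+\frac Cn\,\E(S-t\mid S>t)\Big\}\le\PP\{S>t\}
\]
with $C$ universal. Fresen's theorem has $1$ in place of $C/n$. In the same range Kemperman's factor $e$ becomes $1+C/n$, and we find the exact term of order $1/n$. For each fixed $n$, and for a class of log-concave laws that includes the normal and the exponential, the optimal factor in the far tail tends to
\[
C_n=\sup_{h>0}\ \Big(\frac{1-e^{-h}}h\Big)^{n-1}\exp\Big(n-\frac{nh}{e^h-1}\Big).
\]
We also treat non-identical log-concave majorants and, on the central limit scale, any $Y$ with a density and a finite fourth moment.
\end{abstract}

\section{Introduction}

\noindent\underline{Majorization}

\smallskip

Write $X\preceq Y$ if $\E\varphi(X)\le\E\varphi(Y)$ for every non-decreasing convex $\varphi:\R\to[0,\infty)$. The question is how large this allows the tail of $X$ to be. Fresen \cite{Fr} proved that if $Y$ is integrable and $\PP\{Y>t\}\neq0$, then
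\begin{equation}
\PP\{X\ge\E(Y\mid Y>t)\}\le\PP\{Y>t\}.\label{fresen}
\end{equation}
This is a form of the bound given by the Hardy--Littlewood maximal function; see \cite{BD,MN}. When the tail of $Y$ is log-concave, results of Kemperman \cite[p.~797]{SW} and Pinelis \cite{P98,P99} give
\begin{equation}
\PP\{X\ge t\}\le e\,\PP\{Y\ge t\}.\label{kemp}
\end{equation}
Neither inequality can be improved without further information. Collapsing the tail of $Y$ to its barycenter gives equality in (\ref{fresen}), and also in (\ref{kemp}) when $Y$ is exponential.

\bigskip

\noindent\underline{A standard application: independent sums}

\smallskip

Majorization is often obtained one summand at a time. Let $Y_1,\dots,Y_n$ be independent and integrable, with sum $S$. If $X_1,\dots,X_n$ are independent and $X_j\preceq Y_j$, then $\sum X_j\preceq S$, so (\ref{fresen}) applies. To measure what is lost in this step, set
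\begin{align*}
\Pi(t)&=\sup\Big\{\PP\Big\{\sum X_j\ge t\Big\}: X_1,\dots,X_n\text{ independent},\ X_j\preceq Y_j\Big\},\\
\theta(t)&=\inf\big\{\theta\ge0:\ \Pi\big(t+\theta\,\E(S-t\mid S>t)\big)\le\PP\{S>t\}\big\}.
\end{align*}
The $X_j$ may be discrete and need not have a common law. Inequality (\ref{fresen}) gives $\theta(t)\le1$, and for log-concave $Y_j$ inequality (\ref{kemp}) gives $\Pi(t)\le e\PP\{S>t\}$.

\bigskip

\noindent\underline{Earlier work on sums}

\smallskip

Bentkus \cite{Be} used comparisons of the Kemperman--Pinelis type to bound tails of sums and martingales by binomial tails, up to a factor that does not depend on $n$. Rubin-Delanchy, Heard and Lawson \cite{RHL} gave exponential bounds for independent variables majorized by the uniform law. Under boundedness or moment assumptions, the missing factor in exponential bounds can be recovered by tilting and normal approximation; see Talagrand \cite{Ta} and Fan, Grama and Liu \cite{FGL}. The normal approximation brings in an error of order $n^{-1/2}$. Mattner \cite{Ma} showed, by means of an inequality for the convolution of two laws, that this error is smaller for i.i.d.\ summands that are close to normal. Our proofs rest on a related principle. The recent papers \cite{DP,KC} find sharp constants in the opposite direction, from tail bounds to majorization.

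\bigskip

\noindent\underline{What is proved here}

\smallskip

The first two results concern log-concave $Y_j$. They are phrased in terms of the exponential tilt $\lambda$ that moves the mean of $S$ to $t$, the variances $\sigma_j^2$ of the tilted $Y_j$, and the effective number of summands $N=\sum\sigma_j^2/\max\sigma_j^2$. If the $Y_j$ have a common law then $N=n$.

\smallskip

\noindent$\bullet$ \emph{The exact far-tail constant for every $n$} (Proposition \ref{exact}). If $n\ge2$ is fixed and $\min_j\lambda\sigma_j\to\infty$, then
\[
\Pi(t)/\PP\{S>t\}\to C_n,\qquad \theta(t)\to\ln C_n .
\]
The condition holds as $t\to\infty$ if, for instance, the $Y_j$ are normal, or are exponential with a common mean. The formula for $C_n$ gives Kemperman's constant $C_1=e$, followed by $C_2\approx1.735$, $C_3\approx1.485$ and $C_4\approx1.364$.

\smallskip

\noindent$\bullet$ \emph{A bound for the whole upper tail} (Propositions \ref{upper}--\ref{universal}). Let $f$ be the density of $S$. For all $t\ge\E S+\sqrt{\Var S}$ with $\PP\{S>t\}\neq0$, we have $\theta(t)\le C/N$ and
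\[
\Pi(t)\le\PP\{S>t\}+\Big(\frac32+o(1)\Big)\frac{f(t)}{N\lambda}\le\Big(1+\frac CN\Big)\PP\{S>t\}.
\]
The $o(1)$ tends to $0$ as $N\to\infty$, uniformly in $t$ and in the laws. When the $Y_j$ have a common law, the constant $3/2$ is sharp, whatever that law and whatever $t$ in this range.

\smallskip

\noindent$\bullet$ \emph{A bound without log-concavity} (Proposition \ref{moments}). If the $Y_j$ are i.i.d.\ with a density and a finite fourth moment, then $\theta(t)=O(1/n)$ when $t$ is a fixed positive number of standard deviations above $\E S$.

\smallskip

We do not compute the universal constant $C$, and $C_n$ is a limit rather than a bound at each $t$. The asymptotically extremal $X_j$ come from rounding $Y_j$ to a lattice. A small span $h$ increases the tail by a proportion $\lambda h/2$, through the continuity correction, and decreases it by a proportion $n\lambda^2h^2/24$, through Sheppard's correction to the variance. The best balance is $3/(2n)$. Most of the work lies in showing that nothing else does better.

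\section{Notation and basic comments}

The letters $C,c$ stand for positive universal constants whose values may change. We write $x_+=\max\{x,0\}$, $\widehat\rho(\xi)=\int e^{i\xi x}d\rho(x)$ and $U_\mu(x)=\int(y-x)_+d\mu(y)$. The relation $X\preceq Y$ is equivalent to $U_X\le U_Y$. In bounding $\Pi$ we may assume that $\E X_j=\E Y_j$, in which case the comparison holds for all convex functions. Indeed, if $\E X_j<\E Y_j$, replace $X_j$ by $\max\{X_j,b\}$ with $b$ chosen to make the means equal. This preserves $U_{X_j}\le U_{Y_j}$.

A log-concave probability density $q$ with mean $0$ and variance $\sigma^2$ satisfies
\begin{equation}
q(x)\le C\sigma^{-1}e^{-c|x|/\sigma}\quad(x\in\R),\qquad q(x)\ge c/\sigma\quad(|x|\le c\sigma);\label{lc}
\end{equation}
see for example \cite[Section 5]{LV}. We also use the following standard consequences. The total variation of $q$ is at most $C/\sigma$. The slope of $\ln q$ is at least $-C/\sigma$ to the left of $c\sigma$, and at most $C/\sigma$ to the right of $-c\sigma$. Finally, $|\widehat q(\xi)|\le C/(\sigma|\xi|)$ and $|\widehat q(\xi)|\le1-c\min\{\sigma^2\xi^2,1\}$.

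Until Proposition \ref{moments}, each $Y_j$ has a log-concave density $f_j$, and $t>\E S$ satisfies $\PP\{S>t\}\neq0$. There is then a unique $\lambda>0$ with $\E Se^{\lambda S}=t\,\E e^{\lambda S}<\infty$. Let $q_j$ be the probability density proportional to $e^{\lambda x}f_j(x)$, let $\sigma_j^2$ be its variance, and let $q=q_1*\dots*q_n$. In the proofs we translate so that each $q_j$ has mean $0$, and hence $t=0$. Dividing the laws of $X_j$ and $Y_j$ by $\E e^{\lambda Y_j}$ gives finite measures $\mu_j$ and $\nu_j=e^{-\lambda x}q_j(x)dx$. Put $d\widetilde\mu=e^{\lambda x}d\mu$ and $k(x)=e^{-\lambda x}1_{[0,\infty)}(x)$. Up to one common factor, $\PP\{\sum X_j\ge t\}$, $\PP\{S>t\}$ and $f(t)$ are respectively
\[
P=\int k\,d(\widetilde\mu_1*\dots*\widetilde\mu_n),\qquad P_0=\int kq,\qquad q(0).
\]
If $U_\mu\le U_\nu$ with $\nu=e^{-\lambda x}p(x)dx$, then $\mu[x,\infty)\le\lambda U_\mu(x-1/\lambda)$ gives
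\begin{equation}
e^{\lambda x}\mu[x,\infty)\le e\|p\|_\infty/\lambda,\qquad\widetilde\mu[x,x+1/\lambda]\le e^2\|p\|_\infty/\lambda.\label{basic}
\end{equation}

In Propositions \ref{excursion}--\ref{exact} we take $\lambda=1$. A finite measure $\mu$ is \emph{admissible} if $U_\mu(x)\le e^{-x}$ for all $x$. In that case $a_\mu(x)=e^x\mu[x,\infty)$ lies in $[0,e]$, and
\begin{equation}
\widetilde\mu[x,y)=a_\mu(x)-a_\mu(y)+\int_x^ya_\mu .\label{mass}
\end{equation}
For $h>0$ define
\[
m=m(h)=1-\frac h{e^h-1},\qquad r=r(h)=h-m,\qquad\beta(h)=e^m\,\frac{1-e^{-h}}h ,
\]
so that $C_n=\sup_he^{m}\beta^{n-1}$. The number $m$ is the barycenter of $e^{-x}dx$ on $[0,h]$, so $m<r$. Both $m$ and $r$ increase with $h$. The function $\chi(w)=(1-w)e^w$ satisfies $\chi(-r)=\chi(m)$, and the intervals $[-r,m]$ are exactly the sets $\{\chi\ge v\}$ with $0<v<1$.

We need one result from Fourier analysis, due to Graham and Vaaler \cite{GV}. For $\lambda,h>0$ there is a continuous integrable function $K\ge k$ such that $\widehat K$ vanishes outside $[-2\pi/h,2\pi/h]$ and
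\begin{equation}
\int(K-k)=\frac h{1-e^{-\lambda h}}-\frac1\lambda .\label{gv}
\end{equation}
For $\lambda=0$ its place is taken by Beurling's majorant of $1_{[0,\infty)}$; see \cite{Va}. This has the form $K(x)=K_1(x/h)$, where $K_1$ is bounded and of exponential type $2\pi$ with $K_1''$ integrable, and it satisfies $\int(K-k)=h/2$. Smoothing with band-limited functions in the central limit theorem goes back to Esseen \cite{Es}, and in sharp form to Prawitz \cite{Pr}.

\section{Results}

If $e^{-x}dx$ is collapsed to barycenters on consecutive intervals of length $h$, then $\ln a_\mu$ runs through $[-r,m]$ periodically at unit speed. The first proposition shows that these lattice measures are the only ones that need to be tested.

\begin{proposition}\label{excursion}
Let $g:[0,\infty)\to\R$ be convex and non-decreasing, and suppose that
\begin{equation}
W(h):=\int_{-r(h)}^{m(h)}g(e^w)\,dw\le0\qquad\text{for all }h>0.\label{W}
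\end{equation}
Then $\int_Ig(a_\mu(x))dx\le2g'(e)$ for every admissible $\mu$ and every compact interval $I$, where $g'$ is the right derivative.
\end{proposition}

\begin{proof}
Letting $h\to0$ gives $g\le0$ on $[0,1]$. Write $a=a_\mu$ and $u(x)=e^xU_\mu(x)\in[0,1]$. The function $u$ is locally Lipschitz, and $u'=u-a$ wherever it is differentiable. Where $u'=0$ we have $g(a)=g(u)\le0$. The area formula therefore gives
\begin{equation}
\int_Ig(a)\le\int_0^1\sum_{x\in I:\,u(x)=v}\frac{g(a(x))}{|a(x)-v|}\,dv.\label{area}
\end{equation}
Each term is at most $g'(e)$. For almost every $v$ the sum is finite and runs over those endpoints of components of $I\cap\{u>v\}$ that are interior to $I$. At most two terms come from components that meet $\partial I$. It remains to show that the other components, which we call interior, contribute at most $0$ in total.

Let $J$ be an interior component and $M=\max_Ju\le1$. Let $x$ be an endpoint of $J$, and put $w=1-v/a(x)$. Convexity of $U_\mu$ gives $u(x-y)\ge e^{-y}(v+a(x)y)$ for all $y$. As $y$ moves from $0$ to $w$, the right side increases strictly from $v$ to $v/\chi(w)$. Hence $x-w\in J$ and $\chi(w)\ge v/M$. Let $w_-<0<w_+$ be the roots of $M\chi=v$. Then $w_-\le w\le w_+$, and $a(x)=v/(1-w)$. So the left and right endpoints $x_-,x_+$ of $J$ satisfy
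\[
Me^{w_-}\le a(x_-)<v<a(x_+)\le Me^{w_+}.
\]
Since $g$ is convex and $g(v)\le0$, the quotient $g(b)/|b-v|$ does not decrease as $b$ moves away from $v$ on either side. Also $|Me^{w_\pm}-v|=M|\chi'(w_\pm)|$. The two endpoints of $J$ thus contribute at most
\[
\Gamma(M,v)=\sum_\pm\frac{g(Me^{w_\pm})}{M|\chi'(w_\pm)|}\le 2g'(e).
\]
By a change of variables, the monotonicity of $g$, and (\ref{W}),
\begin{equation}
\int_{v_0}^M\Gamma(M,v)\,dv=\int_{\{\chi\ge v_0/M\}}g(Me^w)\,dw\le0\label{loop}
\end{equation}
for $0<v_0<M$. Taking a limit, the left side is also at most $0$ for $v_0=0$.

Label each interior component by the leftmost point $p$ at which $u$ attains its maximum on it. Components shrink as $v$ increases, so the levels at which a given $p$ is a label form an interval with right endpoint $u(p)$. Each such interval contains a rational number, so there are countably many labels. Group the terms in (\ref{area}) by label and apply (\ref{loop}) with $M=u(p)$. The regrouping is legitimate because the terms are bounded above and their number is integrable in $v$.
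\end{proof}

\begin{proposition}\label{dual}
Let $n\ge2$. There is $h_*>0$ such that, with
\begin{gather*}
\alpha=e^{m(h_*)},\qquad\beta_*=\beta(h_*),\qquad\kappa=\alpha e^{-h_*/2},\\
A=(n-1)\alpha\beta_*,\qquad B=(n-2)\alpha/2,\qquad\gamma=(A-\kappa^2)/2,
\end{gather*}
the function $g(a)=(a^2-\kappa^2)_++Ba-\gamma$ satisfies (\ref{W}).
\end{proposition}

\begin{proof}
\emph{Step 1: the choice of $h_*$.} The ratio $hm'/m$ tends to $1$ as $h\to0$ and to $0$ as $h\to\infty$. Choose $h_*$ at which it equals $1-1/n$, and put $m_*=m(h_*)$ and $d=m_*/n<1/n$. At $h=2.4$ we have $m=0.760\ldots$ and $hm'/m=0.516\ldots$. For $n=2$ we can therefore take $h_*>2.4$, so that $d>3/8$.

Note that $\kappa<1$, and define $h_0\in(0,h_*)$ by $e^{-r(h_0)}=\kappa$. For $h\ge h_0$,
\begin{align*}
W(h)&=\tfrac12(e^{2m}-\kappa^2)-\kappa^2(m-\ln\kappa)+Bh\beta-\gamma h,\\
W'(h)&=m'(e^{2m}-\kappa^2)+B\chi(m)-\gamma .
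\end{align*}
At $h=h_*$ we have $hm'=(n-1)d$, $\alpha^2-\kappa^2=\alpha\beta_*h$, $\kappa^2=\alpha\beta_*(1-nd)$ and $\chi(m)=\beta_*(1-d)$. Substitution gives $W(h_*)=W'(h_*)=0$.

\emph{Step 2: $g(1)\le0$.} With $x=h_*/2$ we have
\[
1-d=(x/\sinh x)^2,\qquad\kappa=e^{1-x\coth x},\qquad\beta_*=\kappa\sinh x/x .
\]
The Langevin function $\coth y-1/y$ is concave on $(0,\infty)$ and vanishes at $0$. Integrating it over $[0,x]$ gives $\ln(\sinh x/x)\ge(x\coth x-1)/2$. Hence $\kappa\ge1-d$ and $1-\beta_*\le1-\sqrt{1-d}\le d/(2-d)$, and so
\[
A-2B=\alpha\big(1-(n-1)(1-\beta_*)\big)\ge\frac{e^{m_*}(2-m_*)}{2-d}.
\]
Since $2g(1)=2-\kappa^2-(A-2B)$, it is enough to show that
\[
e^{m_*}(2-m_*)\ge(2-d)\big(2-(1-d)^2\big)=2+3d-4d^2+d^3 .
\]
On $[0,1]$ the function $e^y(2-y)$ is increasing, and by its power series it is at least $2+y-(3-e)y^3\ge2+y-0.3y^3$. If $n\ge3$, take $y=3d\le m_*$. The claim then follows from $9.1d\le4$, which holds since $d<1/3$. If $n=2$, take $y=2d$. The claim then follows from $4d-3.4d^2\ge1$, which holds on $[3/8,1/2]$.

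\emph{Step 3: $h\le h_0$.} Differentiating $\chi(m)=\chi(-r)$ gives $m'me^m=r're^{-r}$. Therefore
\[
\frac d{dh}\int_{-r}^m(e^{2w}-1)\,dw=2m'me^m\Big(\frac{\sinh m}m-\frac{\sinh r}r\Big)\le0,
\]
so the integral is non-positive. For $e^w\ge\kappa$ we have $g(e^w)\le g(1)+(1+B/2)(e^{2w}-1)$. Thus $W\le0$ on $(0,h_0]$.

\emph{Step 4: $h\ge h_0$.} Use $m$ as the variable, and let a dot denote $d/dm$. Put $\psi=\dot h$ and $v=1-\chi(m)\ge0$. Then
\[
R:=\dot W=e^{2m}-\kappa^2-(\gamma-B)\psi-Bv\psi,
\]
where $\gamma-B=1-\kappa^2-g(1)\ge0$. Direct computation gives $\psi=1+\rho(h)$, where
\[
\rho(h)=\frac{e^h-1-h}{e^{-h}-1+h}=e^{\Lambda(h)-\Lambda(-h)}\ge1,\qquad\Lambda(h)=\ln\int_0^1(1-s)e^{sh}ds .
\]
Here $\Lambda'$ and $\Lambda''$ are the mean and variance of a law on $[0,1]$, so $0\le\Lambda''\le\Lambda'$. Also $\Lambda'(0)=1/3$. With $y=\Lambda'(-h)$ we get
\[
\rho''/\rho=(\Lambda'(h)+y)^2+\Lambda''(h)-\Lambda''(-h)\ge(\tfrac13+y)^2-y\ge\tfrac1{12}.
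\]
So $\ell:=\dot\psi/\psi=\rho'(h)$ satisfies $\ell\ge\rho'(0)=2/3$ and $\dot\ell=\rho''\psi\ge1/6$. Let $\mathcal D=(\frac d{dm}-2)(\frac d{dm}-\frac43)$. Since $0<m<1$,
\begin{align*}
\mathcal D\psi&=\psi\big(\dot\ell+(\ell-\tfrac53)^2-\tfrac19\big)\ge0,\\
\mathcal D(v\psi)&=v\mathcal D\psi+\psi e^m\big(1+m(2\ell-\tfrac73)\big)\ge0 .
\end{align*}
Hence $\mathcal DR\le-8\kappa^2/3<0$. This says that $e^{-4m/3}R$ is a strictly concave function of $e^{2m/3}$. That function vanishes at $m_*$. It is non-negative somewhere in $(m(h_0),m_*)$, because $W(h_0)\le0=W(h_*)$. It follows that on $[h_0,\infty)$ the function $W$ first decreases (on a possibly empty interval), then increases up to $h_*$, and then decreases. So $W\le\max\{W(h_0),W(h_*)\}=0$.
\end{proof}

\begin{proposition}\label{box}
Let $n\ge2$ and $\eta>0$. If $L$ is large enough, then for all admissible $\mu_1,\dots,\mu_n$ carried by $[0,L)$ and all $s\in\mathbb Z$,
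\[
\int k\Big(sL+\sum x_j\Big)\prod d\widetilde\mu_j(x_j)\le C_n\int_{[0,L)^n}k\Big(sL+\sum x_j\Big)dx+\eta2^{-|s|}L^{n-1}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: two summands.} Write $a_j=a_{\mu_j}$. Fix $\tau\in\R$ and a compact interval $I$, and put $a(x)=a_1(x)$ and $b(x)=a_2(\tau-x)$. We claim that
\begin{equation}
\iint_{x_1\in I}k(x_1+x_2-\tau)\,d\widetilde\mu_1d\widetilde\mu_2=\int_Ib\,d\widetilde\mu_1\le\int_I\max\{a,b\}^2dx+C.\label{pair0}
\end{equation}
Suppose first that $a$ and $b$ are locally Lipschitz. Then $d\widetilde\mu_1=(a-a')dx\ge0$ and $b'\ge-b$. With $G=(a^2-(b-a)_+^2)/2$,
\begin{align*}
b(a-a')\le\max\{a,b\}(a-a')&=a\max\{a,b\}-(b-a)_+b'-G'\\
&\le\max\{a,b\}^2-G'.
\end{align*}
Integration gives (\ref{pair0}), since $G$ is bounded. In general, the left side of (\ref{pair0}) equals $e^\tau(\mu_1\otimes\mu_2)\{x_1\in I,\ x_1+x_2\ge\tau\}$. This does not decrease if we convolve both measures with the uniform law on $[0,\delta]$ and extend $I$ by $\delta$ to the right. The new functions $a,b$ are locally Lipschitz, are bounded by $e^{1+\delta}$, and converge pointwise to the old ones as $\delta\to0$. This proves (\ref{pair0}).

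With $g$ as in Proposition \ref{dual},
\[
\max\{a,b\}^2\le\kappa^2+(a^2-\kappa^2)_++(b^2-\kappa^2)_+=A-Ba-Bb+g(a)+g(b).
\]
Proposition \ref{excursion} now gives
\begin{equation}
\iint_{x_1\in I}k(x_1+x_2-\tau)\,d\widetilde\mu_1d\widetilde\mu_2\le\int_I\big(A-Ba_1(x)-Ba_2(\tau-x)\big)dx+Cn.\label{pair}
\end{equation}

\emph{Step 2: $n$ summands.} The integral in the proposition vanishes for $s\le-n$, and for $s\ge1$ it is at most $e^{-sL}(CL)^n$. So it suffices to fix $s$ and to consider an arbitrary sequence of instances with $L\to\infty$. Let $\rho_L$ be the image of $L^{1-n}k(sL+\sum x_j)\prod d\widetilde\mu_j$ under $x\mapsto x/L$. These measures are carried by $[0,1]^n$. Their masses are bounded, as one sees by integrating out one variable and using $a_j\le e$ and (\ref{mass}).

Pass to a subsequence along which $\rho_L\to\rho$ weakly and $a_j(L\,\cdot)\to\beta_j\ge0$ weak-$*$ in $L^\infty(\R)$. By (\ref{mass}), the images of $L^{-1}\widetilde\mu_j$ converge weakly to $\beta_j(x)dx$. By the exponential decay of $k$, the measure $\rho$ is carried by the hyperplane $H=\{\sum x_j=-s\}$. Equip $H$ with Lebesgue measure in any $n-1$ of the coordinates; the choice does not matter.

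Take bounded open intervals $I_1,I_3,\dots,I_n$. Apply (\ref{pair}) with $I=L\overline{I_1}$ and $\tau=-sL-\sum_{j\ge3}x_j$, and integrate over $x_j\in LI_j$ for $j\ge3$. The integrals $\int_{I_1}a_2(L(y-x))dx$ are equi-Lipschitz in $y$, so they converge locally uniformly. In the limit, the open set $Q=I_1\times\R\times I_3\times\dots\times I_n$ satisfies
\[
\rho(Q)\le\int_{H\cap Q}\big(A-B\beta_1(x_1)-B\beta_2(x_2)\big)\prod_{j\ge3}\beta_j(x_j).
\]
So $\rho$ has a density on $H$ that is bounded almost everywhere by this integrand. The same holds with any pair of indices in place of $1,2$. At a given point choose the pair with the two largest values of $\beta_j(x_j)$, and let $y$ be their average. By the inequality of arithmetic and geometric means, the density is at most
\[
\alpha\big((n-1)\beta_*-(n-2)y\big)_+y^{n-2}\le\alpha\beta_*^{n-1}\le C_n .
\]
The mass of $\rho$ is therefore at most $C_n|H\cap[0,1]^n|$. Finally, $L^{1-n}\int_{[0,L)^n}k(sL+\sum x_j)dx$ tends to $|H\cap[0,1]^n|$, because a sum of $n\ge2$ independent uniform variables has a continuous density.
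\end{proof}

\begin{proposition}\label{exact}
Fix $n\ge2$, and let $Y_1,\dots,Y_n$ be independent with log-concave densities. Suppose that $t$, and possibly the laws, vary in such a way that $\min_j\lambda\sigma_j\to\infty$. Then
\[
\frac{\Pi(t)}{\PP\{S>t\}}\to C_n\qquad\text{and}\qquad\theta(t)\to\ln C_n .
\]
\end{proposition}

\begin{proof}
Rescale so that $\lambda=1$, and let $\sigma=\max\sigma_j$. By (\ref{lc}) and the slope bounds, $q(0)$ has order $1/\sigma$, and $q(x)/q(0)\to1$ pointwise and boundedly. Hence $P_0\sim q(0)$ and $\E(S-t\mid S>t)\to1$. Since $\Pi$ is monotone, both assertions follow once we show that $\Pi(t+y)/\PP\{S>t\}\to C_ne^{-y}$ for each fixed $y$. Translating $q_1$ and $\widetilde\mu_1$ by $-y$ extracts the factor $e^{-y}$ and affects none of the estimates below. So we take $y=0$ and prove that $\sup P\sim C_nq(0)$.

We use the following observation. If functions $p_j\ge0$ satisfy $\|p_j\|_\infty+\|p_j-q_j\|_1=O(1/\sigma_j)$, then
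\begin{equation}
\|p_1*\dots*p_n-q\|_\infty=o(1/\sigma).\label{swap}
\end{equation}
Indeed, changing the $j$th factor costs $O(1/(\sigma_j\sigma_l))$ for any $l\ne j$, and $l$ can be chosen so that $\sigma\in\{\sigma_j,\sigma_l\}$. Each $p_j$ used below meets this hypothesis because $q_j$ has total variation $O(1/\sigma_j)$.

\emph{Upper bound.} Fix $\eta>0$ and take $L$ from Proposition \ref{box}. We have
\[
e^xU_{\mu_j}(x)\le\overline q_j(x):=\int_0^\infty ve^{-v}q_j(x+v)\,dv .
\]
For $l\in\mathbb Z$, let $p_j$ be equal on $[lL,(l+1)L)$ to the supremum of $\overline q_j$ over $[lL-1,(l+1)L]$. Let $\mu$ be the restriction of $\mu_j$ to $[lL,(l+1)L)$. The function $e^xU_\mu(x)$ is non-decreasing for $x\le lL-1$ and vanishes for $x\ge(l+1)L$, so it is at most $p_j(lL)$ everywhere. Thus $\widetilde\mu$, translated to $[0,L)$, is $p_j(lL)$ times the tilt of an admissible measure. Apply Proposition \ref{box} to each cube $\prod[l_jL,(l_j+1)L)$, with $s=\sum l_j$, and add. Choosing $j$ with $\sigma_j=\sigma$, we get
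\[
P\le C_n\int k\cdot(p_1*\dots*p_n)+3\eta\|p_j\|_\infty\prod_{l\ne j}\|p_l\|_1\le C_nP_0+\frac{C\eta+o(1)}\sigma .
\]
Now let $\eta\to0$.

\emph{Lower bound.} Fix $h>0$ and let $J_l=[lh-m,lh+r)$. On $J_l$ the measure $e^{-x}dx$ has barycenter $lh$ and mass $h\beta e^{-lh}$. Let $p_j=\inf_{J_l}q_j$ on $J_l$. Define $\mu_j$ by collapsing each piece $e^{-x}p_j1_{J_l}dx$ of $\nu_j$ to the point $lh$ and leaving the rest of $\nu_j$ unchanged. By Jensen's inequality this defines $X_j\preceq Y_j$, and
\[
P\ge\beta^n\sum_{s\ge0}e^{-sh}w_s,\qquad w_s=\sum_{l_1+\dots+l_n=s}\ \prod_jhp_j(l_jh).
\]
Fix $s$, and let $p_1^-(x)$ be the infimum of $q_1$ within distance $(n+s+1)h$ of $x$. By (\ref{swap}),
\[
w_s\ge h\,(p_1^-*p_2*\dots*p_n)(0)=(h+o(1))\,q(0).
\]
Hence $\liminf P/q(0)\ge\beta^nh/(1-e^{-h})=e^m\beta^{n-1}$. Take the supremum over $h$.
\end{proof}

We now let the number of summands grow and drop the condition on $\lambda\sigma_j$. Recall that $N=\sum\sigma_j^2/\max\sigma_j^2$.

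\begin{proposition}\label{upper}
There is a bounded function $\omega$, with $\omega(N)\to0$ as $N\to\infty$, that has the following property. For all $n$, all independent $Y_1,\dots,Y_n$ with log-concave densities, and all $t\ge\E S+\sqrt{\Var S}$ with $\PP\{S>t\}\ne0$,
\[
\Pi(t)\le\PP\{S>t\}+\Big(\frac32+\omega(N)\Big)\frac{f(t)}{N\lambda}.
\]
\end{proposition}

\begin{proof}
Rescale so that $\max\sigma_j=1$, and put $z=\lambda\sqrt N$. We first check that $z\ge c$. Let $\Lambda(s)=\ln\E e^{sS}$. Applying (\ref{lc}) to the tilts of $S$ gives $|\Lambda'''|\le C(\Lambda'')^{3/2}$, so $(\Lambda'')^{-1/2}$ is $C$-Lipschitz. If $z$ were small, we would have $N/2\le\Lambda''\le2N$ on $[0,\lambda]$. Then $t-\E S\le2N\lambda\le3z\sqrt{\Var S}$, contrary to the assumption on $t$. So $z\ge c$, and (\ref{lc}) yields
\begin{equation}
c/z\le P_0\le C/z,\qquad c/z\le q(0)/\lambda\le C/z,\qquad\E(S-t\mid S>t)\ge c/\lambda.\label{orders}
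\end{equation}
By (\ref{basic}), $P\le C/z$, which settles the case of bounded $N$. It remains to consider a sequence of instances with $N\to\infty$, $\E X_j=\E Y_j$ and $P\ge P_0$.

\emph{Step 1: the defects.} Let $\phi_j$ be the Fourier transform of $\widetilde\mu_j$, and set
\[
d_j(x)=\lambda^2e^{\lambda x}\big(U_{\nu_j}(x)-U_{\mu_j}(x)\big)\ge0,\quad\eps_j=\int d_j,\quad\eps=\sum\eps_j,\quad\bar\eps=\eps+N^{-2}.
\]
The identity $e^{wy}=w^2\int(y-x)_+e^{wx}dx$, valid for $\operatorname{Re}w>0$, gives
\begin{equation}
\widehat q_j(\xi)-\phi_j(\xi)=(1+i\xi/\lambda)^2\,\widehat d_j(\xi).\label{defect}
\end{equation}
In particular $\widetilde\mu_j$ has mass $1-\eps_j$. Since $\mu_j$ and $\nu_j$ have the same mass and mean,
\[
d_j(x)\le\min_\pm\int_0^\infty\lambda^2ye^{\mp\lambda y}q_j(x\pm y)\,dy\le C\min\{1,\lambda\sigma_j\}^2\sigma_j^{-1}e^{-c|x|/\sigma_j}.
\]
For the last inequality use (\ref{lc}). Take the lower sign when $x<0$ and $\lambda\sigma_j$ is less than half the constant in the exponent of (\ref{lc}), and the upper sign otherwise. Splitting $\int|x|d_j$ at $|x|=N^{1/4}$, we obtain
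\begin{equation}
\sum_j|\widehat d_j(\xi)-\eps_j|\le|\xi|\Big(N^{1/4}\eps+C\sum_j\sigma_j^2e^{-cN^{1/4}}\Big)\le CN^{1/4}|\xi|\bar\eps.\label{local}
\end{equation}

\emph{Step 2: $\eps\le C$ and $\eps/z^2\to0$.} Split the indices into two groups, each with $\sum\sigma_j^2\ge N/3$. For one of them, the convolution of the $\widetilde\mu_j$ has mass at most $e^{-\eps/2}$. Applying (\ref{basic}) to the other gives $P\le Ce^{-\eps/2}/z$. Since $P\ge P_0$, we get $\eps\le C$.

If $\eps/z^2\not\to0$, then along a subsequence $z\to z_0\in(0,\infty)$ and $\eps\to\eps_0>0$. In that case $\max\eps_j\le C\lambda^2\to0$. By (\ref{defect}) and (\ref{local}),
\[
\prod\phi_j(\zeta/\sqrt N)\to\exp\big(-\zeta^2/2-\eps_0(1+i\zeta/z_0)^2\big).
\]
The limit is bounded, so $v=1-2\eps_0/z_0^2$ lies in $[0,1)$. It is the Fourier transform of $e^{z_0^2/2+z_0x}$ times the normal law with mean $-z_0$ and variance $v$. By L\'evy's continuity theorem, $P/P_0\to\PP\{\sqrt vZ\ge z_0\}/\PP\{Z\ge z_0\}<1$, where $Z$ is standard normal. This contradicts $P\ge P_0$.

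\emph{Step 3: high frequencies.} Steps 3 and 4 use the conclusions of Step 2, but not the assumption $P\ge P_0$. Fix $\eta\in(0,1)$ and put
\[
h=(1+\eta)\lambda^{-1}\sqrt{24\bar\eps/N},\qquad T=2\pi/h .
\]
Then $h\to0$, $\lambda h\to0$ and $T/\lambda\le CN^{3/2}$. Call $j$ \emph{good} if $\eps_j\le(1+\eta)\bar\eps\sigma_j^2/N$. The good indices have $\sum\sigma_j^2\ge\eta N/2$. We claim that, for large $N$ and good $j$,
\begin{equation}
|\phi_j(\xi)|\le\exp\big(\eps_j-c_\eta\sigma_j^2\min\{\xi^2,1\}\big)\qquad(|\xi|\le T).\label{gap}
\end{equation}
Let $F$ be the $2\pi$-periodic function equal to $x^2/2$ on $[-\pi,\pi]$. Its average is $\pi^2/6$. It satisfies $F\le\frac{\pi^2}4(1-\cos)$ and $|F'|\le\pi$, and $F''\le1$ in the sense of distributions. For every $\vartheta$ the function
\[
x\mapsto e^{\lambda x}\big((\pi+|\xi|/\lambda)^2-F(\xi x-\vartheta)\big)
\]
is therefore convex. Compare its integrals against $\mu_j$ and $\nu_j$, with $\vartheta=\arg\phi_j(\xi)$:
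\begin{align*}
\frac{\pi^2}4\big(1-|\phi_j(\xi)|\big)&\ge\int F(\xi x-\vartheta)q_j(x)\,dx-\Big(\pi+\frac{|\xi|}\lambda\Big)^2\eps_j\\
&\ge\frac{\pi^2}6-\frac C{\sigma_j|\xi|}-\frac{\pi^2+o(1)}{6(1+\eta)} .
\end{align*}
Here the integral was estimated by parts, using the total variation of $q_j$. This proves (\ref{gap}) when $\sigma_j|\xi|$ exceeds a suitable constant $R_\eta$. When $\sigma_j|\xi|\le R_\eta$, identity (\ref{defect}) gives $|\phi_j|\le1-c_\eta\sigma_j^2\xi^2+\eps_j+h^2\sigma_j^2\xi^2$, and (\ref{gap}) follows since $h\to0$.

For $1\le j\le n+1$ let $\Psi_j=\prod_{l<j}\phi_l\prod_{l>j}\widehat q_l$. Every factor has modulus at most $1$, and the $\widehat q_l$ also obey (\ref{gap}). We claim that
\begin{equation}
|\Psi_j(\xi)|\le Ce^{-c_\eta N\xi^2}\quad(|\xi|\le1),\qquad\int_{1\le|\xi|\le T}|\Psi_j|+\int_{|\xi|\ge1}|\widehat q|\le e^{-c_\eta N}.\label{decay}
\end{equation}
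The first bound is immediate. For the second, set aside two disjoint groups of factors, each with $\sum\sigma_l^2\in[1,2]$. The product over such a group is $\widehat\rho$, where $\rho$ has mass at most $1$ and $\rho[x,x+1/T]\le C/\lambda$ by (\ref{basic}). By Plancherel's theorem,
\[
\int_{-T}^T|\widehat\rho|^2\le CT^2\int\rho[x,x+1/T]^2dx\le CT/\lambda\le CN^{3/2}.
\]
Apply the Cauchy--Schwarz inequality to the two groups and (\ref{gap}) to the remaining good factors. For $\widehat q$, argue in the same way, bounding each group by $C/|\xi|$.

\emph{Step 4: low frequencies.} Write $\xi=\zeta/\sqrt N$, so that $\xi/\lambda=\zeta/z$. For fixed $\zeta$, (\ref{defect}), (\ref{local}) and Step 2 give
\[
\sum_j|\phi_j-(1-\eps_j)\widehat q_j|\le\frac{\eps\zeta^2}{2N}+\frac{C|\zeta|\bar\eps}{N^{1/4}}+\eps\Big(\frac{2|\zeta|}z+\frac{\zeta^2}{z^2}\Big)\to0 .
\]
By the central limit theorem $\widehat q(\xi)\to e^{-\zeta^2/2}$, and this remains true if one factor is omitted. Put $b_j=\prod_{l<j}(1-\eps_l)$. Dominated convergence and (\ref{decay}) give $q(0)\sim(2\pi N)^{-1/2}$ and
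\begin{equation}
\max_j\int_{|\xi|\le T}\Big(1+\frac{|\zeta|}z\Big)\big|\Psi_j(\xi)-b_je^{-\zeta^2/2}\big|\,d\zeta\to0.\label{L1}
\end{equation}
For $1\le T'\le T$ define
\[
I(T')=\frac1{2\pi}\int_{-T'}^{T'}\frac{\Psi_{n+1}(\xi)}{\lambda+i\xi}\,d\xi .
\]
We have $P_0=\frac1{2\pi}\int_\R\widehat q(\xi)(\lambda+i\xi)^{-1}d\xi$ and $\widehat q-\Psi_{n+1}=\sum_{j\le n}(\widehat q_j-\phi_j)\Psi_j$. So (\ref{defect}) and (\ref{decay}) give
\[
2\pi z\big(P_0-I(T')\big)=\sum_{j\le n}\int_{|\xi|\le T'}\Big(1+\frac{i\zeta}z\Big)\widehat d_j(\xi)\Psi_j(\xi)\,d\zeta+o(N^{-2}).
\]
Replacing $\widehat d_j$ by $\eps_j$ costs $o(\bar\eps)$, by (\ref{local}) and (\ref{decay}). Replacing $\Psi_j$ by $b_je^{-\zeta^2/2}$ then costs $o(\bar\eps)$, by (\ref{L1}). Since $\sum\eps_jb_j=1-b_{n+1}$,
\begin{equation}
\sqrt{2\pi}\,z\big(I(T')-P_0\big)=b_{n+1}-1+o(\bar\eps).\label{drift}
\end{equation}

\emph{Step 5: conclusion.} The majorant $K$ in (\ref{gv}) has $|\widehat K-\widehat k|\le\int(K-k)\sim h/2$. Fourier inversion gives
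\[
P\le\int K\,d(\widetilde\mu_1*\dots*\widetilde\mu_n)\le I(T)+\frac{(1+o(1))h}{4\pi}\int_{-T}^T|\Psi_{n+1}| .
\]
By (\ref{L1}), (\ref{drift}) and $b_{n+1}\le e^{-\eps}$,
\[
0\le\sqrt{2\pi}\,z(P-P_0)\le e^{-\eps}-1+o(\bar\eps)+(1+\eta+o(1))\sqrt{6\bar\eps/N}.
\]
This forces $\eps\to0$. The right side is then
\[
(1+\eta+o(1))\sqrt{6\bar\eps/N}-(1+o(1))\bar\eps+N^{-2}\le\frac{3(1+\eta)^2+o(1)}{2N}.
\]
Since $q(0)/\lambda\sim1/(\sqrt{2\pi}\,z)$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proposition}\label{sharp}
Suppose that in Proposition \ref{upper} the $Y_j$ have a common law. Then
\[
\Pi(t)=\PP\{S>t\}+\Big(\frac32+o(1)\Big)\frac{f(t)}{n\lambda}\qquad(n\to\infty),
\]
uniformly in that law and in $t$.
\end{proposition}

\begin{proof}
Only the lower bound is needed. Keep the normalization of the last proof and let $\delta=6/(n\lambda)$, so that $\delta\to0$ and $\lambda\delta\to0$. Partition $\R$ into intervals $J_l$ of length $\delta$ such that $e^{-\lambda x}1_{J_l}dx$ has barycenter $l\delta$. Split the restriction of $\nu_1$ to $J_l$ into a \emph{base} $(\inf_{J_l}q_1)e^{-\lambda x}1_{J_l}dx$ and a \emph{remainder}. After tilting, the remainders have total mass $O(\delta)$.

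For $l\le0$, combine the remainder in $J_l$ with the multiple of the base of $J_{l+7}$ that brings their joint barycenter to $(l+1)\delta$. For $l>0$, use the base of $J_{l-7}$ and the point $(l-1)\delta$. The mass required is at most a third of the mass of the remainder. By the slope bounds for $\ln q_1$, this is at most a fraction $1/3+o(1)$ of the base concerned. Each base is used at most twice, so the construction is possible for large $n$. Collapse each combination, and what is left of each base, to its barycenter.

The result is a measure $\mu_1$ on $\delta\mathbb Z$ that is majorized by $\nu_1$. No mass moves by more than $7\delta$, and all but $O(\delta)$ of the tilted mass moves from some $J_l$ to $l\delta$. Let $\pi$ be the resulting coupling of $\mu_1(dx)$ and $\nu_1(dy)$. Since barycenters are preserved,
\begin{align*}
\eps_1&=\int\big(e^{\lambda y}-e^{\lambda x}-\lambda e^{\lambda x}(y-x)\big)\,d\pi\\
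&\sim\frac{\lambda^2}2\int e^{\lambda y}(y-x)^2d\pi\sim\frac{\lambda^2\delta^2}{24}.
\end{align*}
Take all the $\mu_j$ equal to $\mu_1$. Then $\eps\sim3/(2n)$, so Steps 3 and 4 apply. With $\eta=1/2$ we have $T>\pi/\delta$ for large $n$. Fourier inversion on $\delta\mathbb Z$ gives
\[
P=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\frac{\delta}{1-e^{-(\lambda+i\xi)\delta}}\,\Psi_{n+1}(\xi)\,d\xi .
\]
The fraction in the integrand equals $(\lambda+i\xi)^{-1}+\delta/2+O(\delta^2|\lambda+i\xi|)$. By (\ref{L1}) and (\ref{drift}),
\[
\sqrt{2\pi}\,z(P-P_0)=-\eps+\frac{\lambda\delta}2+o(1/n)=\frac{3/2+o(1)}n .
\]
\end{proof}

\begin{proposition}\label{universal}
There is a universal constant $C$ such that, in the setting of Proposition \ref{upper}, all independent $X_j\preceq Y_j$ satisfy the following.

\smallskip
\noindent I. $\PP\{\sum X_j\ge t\}\le(1+C/N)\,\PP\{S>t\}$.

\smallskip
\noindent II. $\PP\big\{\sum X_j\ge t+\min\{1,C/N\}\,\E(S-t\mid S>t)\big\}\le\PP\{S>t\}$.
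\end{proposition}

\begin{proof}
Part I follows from Proposition \ref{upper} and (\ref{orders}). In Part II we may assume, by (\ref{fresen}), that $N$ is large. Normalize so that $\max\sigma_j=1$. As in the proof of Proposition \ref{upper}, each $1/\sigma_j$ is a $C$-Lipschitz function of the tilt. Increasing the tilt by a small constant therefore changes each $\sigma_j$ by a factor of at most $2$, and increases $t$ by at least $cN$. So for $0\le y\le cN$, the effective number of summands at $t+y$ is at least $N/16$. The tail of $S$ is log-concave, and $f(t)/\PP\{S>t\}\ge c\lambda$ by (\ref{orders}). Part I at the point $t+y$ now gives
\[
\Pi(t+y)\le(1+C/N)e^{-c\lambda y}\,\PP\{S>t\}.
\]
Take $y=C'/(N\lambda)$ with $C'$ a large enough constant. This is allowed for large $N$ because $z\ge c$. The last inequality in (\ref{orders}) completes the proof.
\end{proof}

On the central limit scale no tilting is needed, and log-concavity can be dropped. Let $\mathfrak n$ denote the standard normal density.

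\begin{proposition}\label{moments}
Let $Y_1,Y_2,\dots$ be independent copies of a random variable $Y$ that has a density, with $\E Y=0$, $\E Y^2=1$ and $\E Y^4<\infty$. If $n\to\infty$ and $t/\sqrt n\to z\in(0,\infty)$, then
\[
\Pi(t)\le\PP\{S>t\}+\Big(\frac32+o(1)\Big)\frac{\mathfrak n(z)}{zn}\qquad\text{and}\qquad\theta(t)=O(1/n).
\]
\end{proposition}

\begin{proof}
Constants may now depend on $Y$ and $z$. We use a standard form of the local limit theorem: apart from a measure of mass $O(e^{-cn})$, the law of $S/\sqrt n$ has a density that tends uniformly to $\mathfrak n$. To see this, write the density of $Y$ as $p_0+p_1$ with $p_0,p_1\ge0$ and $p_0$ bounded and non-zero. Discard the terms of the $n$-fold convolution that have fewer than two factors $p_0$. The Fourier transform of the rest is bounded by $n^2|\widehat p_0|^2(|\widehat p_0|+|\widehat p_1|)^{n-2}$, so its integral over $|\xi|\ge c$ is exponentially small, and Fourier inversion applies.

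Let $P=\PP\{\sum X_j\ge t\}$ and $P_0=\PP\{S>t\}$. We may assume that $\E X_j=0$ and $P\ge P_0$. Let $\phi_j$ and $\phi$ be the characteristic functions of $X_j$ and $Y$, and put
\[
D_j=U_Y-U_{X_j},\qquad\delta_j=\int D_j,\qquad\delta=n^{-2}+n^{-1}\sum\delta_j .
\]
Then $\phi_j-\phi=\xi^2\widehat D_j$ and $0\le D_j(x)\le\E(|Y|-|x|)_+$. Since $\E Y^4<\infty$, there are $r_n\to0$ such that $\int_{|x|>r_n\sqrt n}D_j=o(1/n)$ uniformly in $j$. Hence
\[
n^{-1}\sum|\widehat D_j(\zeta/\sqrt n)-\delta_j|\le r_n|\zeta|\delta+o(1/n).
\]
It follows that $\prod\phi_j(\zeta/\sqrt n)-e^{-(1-2\delta)\zeta^2/2}\to0$. As in Step 2 above, $P\ge P_0$ forces $\delta\to0$.

Fix $\eta\in(0,1)$, and let $h=(1+\eta)\sqrt{24\delta}$ and $T=2\pi/h\le Cn$. At least $\eta n/2$ indices have $\delta_j\le(1+\eta)\delta$. For these, $|\phi_j(\xi)|\le1-c_\eta\min\{\xi^2,1\}$ on $[-T,T]$ when $n$ is large. For bounded $\xi$ this follows from $|\phi_j-\phi|\le\delta_j\xi^2$. For large $\xi$, the convex function $\xi^2x^2/2-F(\xi x-\vartheta)$ gives, as in Step 3,
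\[
\frac{\pi^2}4\big(1-|\phi_j(\xi)|\big)\ge\E F(\xi Y-\vartheta)-\frac{\pi^2}{6(1+\eta)} .
\]
The expectation tends to $\pi^2/6$ as $|\xi|\to\infty$, uniformly in $\vartheta$, by the Riemann--Lebesgue lemma.

Let $\Psi_j=\phi^{n-j}\prod_{l<j}\phi_l$. Then $|\Psi_j(\xi)|\le e^{-c_\eta n\min\{\xi^2,1\}}$ on $[-T,T]$, and $\Psi_j(\zeta/\sqrt n)\to e^{-\zeta^2/2}$ uniformly in $j$. Let $K$ be Beurling's majorant. The transform $\widehat{K''}(-\xi)$ equals $i\xi+O(h\xi^2)$ on $[-T,T]$ and vanishes elsewhere. Replacing one summand at a time,
\begin{align*}
\E K(S-t)-\E K\Big(\sum X_j-t\Big)&=\sum_j\frac1{2\pi}\int_{-T}^T\widehat{K''}(-\xi)e^{-i\xi t}\widehat D_j(\xi)\Psi_j(\xi)\,d\xi\\
&=z\mathfrak n(z)\delta+o(\delta+1/n).
\end{align*}
By the local limit theorem, $\E K(S-t)-P_0\sim\mathfrak n(z)h/(2\sqrt n)$. Therefore
\[
\frac{P-P_0}{\mathfrak n(z)}\le(1+\eta+o(1))\sqrt{\frac{6\delta}n}-(z+o(1))\delta+o\Big(\frac1n\Big)\le\frac{3(1+\eta)^2+o(1)}{2zn}.
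\]
This proves the first assertion. Apply it at $t'=t+2/(z\sqrt n)$. Since $\PP\{t<S\le t'\}\sim2\mathfrak n(z)/(zn)$, we get $\Pi(t')\le\PP\{S>t\}$ for large $n$. The second assertion follows because $\E(S-t\mid S>t)\ge c\sqrt n$.
\end{proof}

Some restriction on $t$ is necessary in these results, since constant $X_j$ give $\Pi(\E S)=1$. In the far tail, some restriction on the laws is necessary too. Suppose that $\PP\{Y_j>t\}=t^{-p}$ for $t\ge1$, where $p>1$. The extremizers of (\ref{fresen}) are non-negative and have $\PP\{X_j\ge t\}=(1-1/p)^{-p}t^{-p}$ for large $t$, while $\PP\{S>t\}\sim nt^{-p}$. So for every $n$,
\[
\liminf_{t\to\infty}\frac{\Pi(t)}{\PP\{S>t\}}\ge\Big(1-\frac1p\Big)^{-p}.
\]
The right side is Kemperman's constant for a single variable with such a tail. Independence therefore does not lower his constants for polynomial tails, whereas under the assumptions of Proposition \ref{exact} it lowers $e$ to $C_n$.

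\end{document}
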